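# Greedy Discrete Load Balancing Is Local

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each node of a graph of maximum degree $\Delta$ holds at most $L$ indivisible tokens. The *greedy rule* moves a token over any edge whose endpoint loads differ by two or more, until no such edge is left. This work asks how long the rule takes when it runs everywhere at once and an adversary orders the moves. Time is counted in *sweeps*: during a sweep, every edge is either used or at some moment unusable.

We show that the number of sweeps is bounded independently of the number of nodes $n$. The worst case is $\Theta(L^2)$ for $\Delta=2$ and $\Theta((\Delta-1)^{\lceil L/2\rceil-1})$ for $\Delta\ge3$. Over tori of any fixed dimension $d\ge2$ the worst case is $\Theta(L^2\log L)$, and this upper bound holds in all bounded-degree abelian Cayley graphs.

With divisible load the picture changes: averaging over edges with a difference greater than $1$ can take $n-1$ rounds, already for $L=4$ and $\Delta=3$.

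## 1 Introduction

Feuilloley, Hirvonen, and Suomela [9] introduced locally optimal load balancing and designed local algorithms for it. Here we ask whether any design is needed to achieve locality.

### 1.1 The greedy rule

Let $G=(V,E)$ be a finite simple graph with $n$ nodes and maximum degree $\Delta\ge1$, and let $L\ge2$. A *load vector* is a function $y\colon V\to\{0,\dots,L\}$. An edge $\{u,v\}$ is *happy* if $|y(u)-y(v)|\le1$, and $y$ is *balanced* if all edges are happy. The goal is to turn an input vector $x$ into a balanced one by sending tokens along edges.

A *move* sends one token from $u$ to a neighbour $v$ with $y(u)\ge y(v)+2$. A *run* is any sequence of moves. This is the centralised algorithm of [9].

If tokens are kept in piles, every move lowers the token that moves, so no token travels more than $L$ steps. This does not by itself bound the parallel time. One move can enable a move of another token, and such a chain reaction could conceivably cross the whole graph. The local algorithms of [9] instead coordinate moves over distance $\Theta(L)$, and that work concludes that locality calls for algorithms unlike the usual balancing strategies.

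### 1.2 Sweeps

A *sweep* is an interval of a run during which every edge is used by some move or is happy at some moment. The first and last moments of the interval count. This is the usual notion of an asynchronous round in self-stabilisation. An edge may be used many times in one sweep, and an interval that contains a sweep is a sweep.

Let $T(G,L)$ be the least $T$ such that, for every input, every run that consists of $T$ sweeps ends in a balanced vector.

In each round of a *match-and-balance algorithm* [9], the edges of some matching move at most half of their load difference from the higher endpoint to the lower one. We only consider the discrete version, in which whole tokens move, so an execution is a run. For example, fix a proper edge colouring and split the load as evenly as possible over each colour class in turn. One pass through the colours is a sweep.

### 1.3 Cones

Write $a_+=\max\{a,0\}$, and define
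$$
\operatorname{vol}(v,h)=\sum_{u\in V}\bigl(h-\operatorname{dist}(u,v)\bigr)_+,\qquad \operatorname{vol}(h)=\max_{v\in V}\operatorname{vol}(v,h).
$$
Thus $\operatorname{vol}(v,h)$ is the number of tokens in a *cone*, the smallest balanced vector with load $h$ at $v$. We will see that this volume answers the first two of the following questions.

- Is $T(G,L)$ bounded independently of $n$?
- If so, what is the worst case for given $L$ and $\Delta$?
- What happens in graphs without bottlenecks, such as tori?
- How much can a clever choice of matchings gain?

### 1.4 Contributions

We begin with lower bounds. A single bridge can force a whole cone of tokens to queue.

**Theorem 1.** *Let $v$ be a node of a graph $H$. Form $G$ from two copies of $H$ by joining the copies of $v$ with an edge. Then $T(G,L)\ge\operatorname{vol}_H(v,\lfloor L/2\rfloor)$.*

**Theorem 2.** *For $\Delta,L\ge3$, let $N=\lfloor\Delta/2\rfloor(\Delta-1)^{\lceil L/2\rceil-2}$. There is a tree $G$ of maximum degree at most $\Delta$ with $T(G,L)\ge N$, and an input on it for which every discrete match-and-balance algorithm needs at least $N$ rounds.*

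In a torus, the adversary can delay the process by a different mechanism.

**Theorem 3.** *Let $d\ge2$, $L\ge48$, and $m=\lfloor L/24\rfloor$. If $G$ is a $d$-dimensional torus whose side length is a multiple of $48m$, then $T(G,L)\ge\frac14m^2\ln m$.*

With divisible load, unbounded chain reactions do occur.

**Theorem 4.** *Consider the fractional rule that replaces the two loads of an unhappy edge by their average. For every even $n\ge4$ there is an $n$-node tree of maximum degree at most $3$, with inputs in $\{0,\dots,4\}$, on which the rule makes $n-1$ steps and exactly one edge is unhappy before each step.*

Our main result is that they never occur with tokens.

**Theorem 5.** *Every graph satisfies $T(G,L)\le12\operatorname{vol}(\lceil L/2\rceil)$.*

**Corollary 6.** *For $L\ge3$, the maximum of $T(G,L)$ over graphs of maximum degree at most $\Delta$ is $\Theta(L^2)$ if $\Delta=2$ and $\Theta((\Delta-1)^{\lceil L/2\rceil-1})$ if $\Delta\ge3$. The implied constants are absolute.*

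Match-and-balance algorithms need $\Omega(L^2)$ rounds in paths and cycles [9, Theorem 2]. Together with Theorem 2, this shows that for fixed $\Delta$, cycling through any $O(\Delta)$-edge-colouring has an asymptotically optimal worst case among discrete match-and-balance algorithms. Locality does not depend on having such a colouring:

**Theorem 7.** *(a) In the port-numbering model, the greedy rule can be run deterministically so that the load is balanced after $O(\Delta^2\operatorname{vol}(\lceil L/2\rceil))$ communication rounds. Neighbours exchange only port numbers, loads, and tokens.*

*(b) A discrete match-and-balance algorithm that in each round moves tokens over every edge of some maximal matching of the unhappy edges finishes within $2L^2\operatorname{vol}(\lceil L/2\rceil)$ rounds.*

For $\Delta\ge3$, part (a) gives $O(\Delta^{\lceil L/2\rceil+1})$ rounds. The general discrete algorithm of [9] has the bound $O(L^3\Delta^L)$ and uses large messages.

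Next we show that Theorem 3 is tight.

**Theorem 8.** *If $G$ is a Cayley graph of a finite abelian group, then $T(G,L)=O(\Delta^2L^2\log(\Delta L))$.*

**Corollary 9.** *For fixed $d$, the maximum of $T(G,L)$ over $d$-dimensional tori is $\Theta(L^2)$ if $d=1$ and $\Theta(L^2\log L)$ if $d\ge2$.*

Finally, we compare the worst schedule with the best one in each individual graph. Let $\mathrm{OPT}(G,L)$ be the maximum, over inputs, of the number of rounds needed by the best discrete match-and-balance schedule for that input.

**Theorem 10.** *Every graph satisfies $T(G,L)=O(\Delta L\log(nL))\cdot\mathrm{OPT}(G,L)$.*

## 2 Related work

**Locally optimal load balancing.** The closest work is [9]. It proves lower bounds of $\Omega(L^2)$ and $\Delta^{\Omega(L)}$ for match-and-balance algorithms, but gives no upper bound on their number of rounds. We borrow its slots, cones, and pushes. There they are parts of algorithms, and here they appear only in the analysis. Theorems 1 and 2 refine its bottleneck construction. Our lower bounds concern greedy moves, not arbitrary LOCAL algorithms.

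**Natural processes and equilibria.** Dinitz, Dolev, and Kumar [7] analyse proposal algorithms that reach a balanced vector in $O(nD\log(nL)+nD^2)$ or $O(nL^2)$ rounds, where $D$ is the diameter. Balanced vectors are also the Nash equilibria of selfish load balancing on networks [1, 4]. For a randomised concurrent protocol, the bounds of [1] for reaching an exact equilibrium are of order $n^2$ in the torus and $n\log^2n$ in the hypercube. Those protocols differ from ours and are designed to handle large loads as well. We are not aware of an earlier bound independent of $n$ for the greedy rule in general graphs.

**Reducing discrepancy.** Iterated local balancing has mostly been studied as a way to bring all loads close to the global average [3, 11, 15, 16]. The time is then governed by the expansion or the spectral gap. Ghosh et al. [11] also show that local balance can take long to reach even when the global imbalance is already small.

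**Token dropping and pipelining.** Brandt et al. [5] give an $O(L\Delta^2)$-round algorithm for a game in which tokens descend through $L$ layers and each edge may be used once. Our edges can be used exponentially often. The proof of Theorem 7(b) adapts their idea of finding one path that stays active. The potential in Lemma 13, a queue length plus a distance, is modelled on the analysis of pipelined convergecast [14].

**Repairing one direction at a time.** Sorting along one direction preserves order along another [10], and does not increase the number of violations there. The latter fact underlies monotonicity testing [6, 12], and related smoothing arguments are used to test the Lipschitz property [2, 13]. Lemma 17 applies this idea to the pushes of [9]. Deriving geometric convergence from a bound on the distance to feasibility, as in Lemma 15, is a standard method in optimisation; see, e.g., [8].

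## 3 Negative results

This section proves Theorems 1–4.

### 3.1 Bridges

*Proof of Theorem 1.* Give load $L$ to all nodes of the first copy and load $0$ to all nodes of the second. Let the bridge be $\{v,v'\}$, with $v$ in the first copy. In each sweep, make moves inside the copies until all their edges are happy, and then use the bridge once if it is unhappy.

Let $y$ be the final balanced vector. As $(L-y(v))+y(v')\ge L-1$, one of the two terms is at least $h=\lfloor L/2\rfloor$. If it is the first, each node $u$ of the first copy has lost at least $(h-\operatorname{dist}(u,v))_+$ tokens. If it is the second, each node $u$ of the second copy has gained at least $(h-\operatorname{dist}(u,v'))_+$ tokens. So at least $\operatorname{vol}_H(v,h)$ tokens cross the bridge, at most one per sweep. ∎

### 3.2 Trees

*Proof of Theorem 2.* Let $h=\lceil L/2\rceil\ge2$. Take an *upper* and a *lower* tree of depth $h-1$ that share their root $c$. In each tree the root has $\lfloor\Delta/2\rfloor$ children and the other internal nodes have $\Delta-1$ children, so each tree has $N$ leaves.

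Set $z(v)=h-1+\operatorname{dist}(v,c)$ in the upper tree and $z(v)=h-1-\operatorname{dist}(v,c)$ in the lower tree. The input is $z$ plus one *extra* token at each upper leaf. All loads are at most $2h-1\le L$.

By induction, every reachable vector is $z$ plus $N$ extra tokens at distinct nodes. Indeed, in such a vector an edge is unhappy exactly when its endpoint with the larger $z$ has an extra token and the other endpoint has none. The difference is then $2$.

Suppose that a reachable balanced vector has an extra token in the upper tree, root included. Then it has one at $c$ and at all $N$ lower leaves, which is too many. Hence all $N$ extra tokens pass through $c$.

A match-and-balance round moves at most one token out of $c$. So does a sweep that first exhausts the moves of the upper tree and then those of the lower tree. ∎

### 3.3 Tori

The plan for Theorem 3 is as follows.

1. On a uniform slope, we place a plateau of height $k$ uphill from a basin of depth $k$. The unhappy edges lie along $2k$ zigzag contour lines.
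2. Two tokens sliding along a contour line make all of its edges happy for a moment, and leave the line unchanged. So $4k$ tokens pay for one sweep.
3. The top layer of the plateau holds $\Theta(m^2)$ tokens and lasts $\Omega(m^2/k)$ sweeps. Summing over $k$ gives the logarithm.

**The graph.** Consider the cylinder $\mathbb Z^2/\langle(m,-m)\rangle$, with edges directed from $v$ to $v+(1,0)$ and to $v+(0,1)$. Each node has a representative with $|v_1-v_2|\le m$, and $\tau(v)=\min\{v_1,v_2\}$ does not depend on which such representative we take.

*Ring $t$* is the set of nodes with $\tau(v)=t$. It has $2m$ nodes and consists of two directed paths, its *sides*,
$$
(t,t),(t+1,t),\dots,(t+m,t)\qquad\text{and}\qquad(t,t),(t,t+1),\dots,(t,t+m).
$$
The sides share their first and last nodes. We will use two properties.

- **(R1)** Every edge either lies on a side or leads from some ring $t$ to ring $t+1$.
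- **(R2)** If $t'\ge t+m$, there is a directed path from each node of ring $t$ to each node of ring $t'$, through $(t+m,t+m)$.

Let $Q$ be the finite graph obtained by also identifying $v$ with $v+(24m,24m)$. We construct a run in $Q$ that involves only rings $-5m,\dots,5m$, which remain distinct in $Q$.

**The input.** Let $z(v)$ be the distance between $v_1+v_2$ and $12m$ in the cycle $\mathbb Z_{48m}$. This vector is balanced and takes values in $[0,24m]$. On rings $-5m,\dots,5m$ we have $z(v)=12m-v_1-v_2\in[m,22m]$.

We write the current load as $z+\varphi$. For a directed edge $u\to v$ within these rings, the load difference is $1+\varphi(u)-\varphi(v)$. A token may therefore move from $u$ to $v$ exactly when $\varphi(u)>\varphi(v)$.

Define
$$
g(t)=(2m-|t+3m|)_+-(2m-|t-3m|)_+ .
$$
For $0\le k\le m$, let $\varphi_k(v)$ be $g(\tau(v))$ truncated to $[-k,k]$ on rings $-5m,\dots,5m$, and let it be $0$ elsewhere. For $k\ge1$ we have $\varphi_k-\varphi_{k-1}=\mathbf 1_{P_k}-\mathbf 1_{B_k}$, where

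- the *plateau* $P_k$ consists of rings $-5m+k,\dots,-m-k$;
- the *basin* $B_k$ consists of rings $m+k,\dots,5m-k$.

The two sets have the same size. The input is $z+\varphi_m$, which lies between $0$ and $24m\le L$.

**Phases.** For $k=m,m-1,\dots,1$, phase $k$ turns $\varphi_k$ into $\varphi_{k-1}$. List $P_k$ as $p_1,p_2,\dots$ by increasing ring, and within a ring by increasing distance from its first node. By (R1) this is a topological order. List $B_k$ as $b_1,b_2,\dots$ in the reverse of the analogous order. The $j$th *transfer* removes one token from $p_j$ and adds one to $b_j$.

Just before transfer $j$,
$$
\varphi=\varphi_{k-1}+\mathbf 1_{P'}-\mathbf 1_{B'},\qquad P'=\{p_j,p_{j+1},\dots\},\quad B'=\{b_j,b_{j+1},\dots\}.
$$
The set $P'$ is closed under successors within $P_k$, and $B'$ is closed under predecessors within $B_k$. Hence $\varphi$ changes by at most $1$ along each edge, and it can decrease only on edges that enter one of the $2k$ *critical rings*
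$$
-m-k+1,\dots,-m\qquad\text{and}\qquad m+1,\dots,m+k .
$$
So between transfers, every unhappy edge has load difference $2$ and is directed from its higher endpoint into a critical ring.

**One transfer.** The rings of $p_j$ and $b_j$ are more than $m$ apart, so by (R2) there is a directed path from $p_j$ to $b_j$ in the cylinder. Take any such path. Its nodes in $P_k$ belong to $P'$, and its nodes in $B_k$ belong to $B'$. Therefore $\varphi$ is non-increasing along it, from $k$ to $-k$.

Let $a$ be the last node of the path with $\varphi(a)=k$. First pass one token from $a$ along the path to $b_j$. Each step is a legal move, since $\varphi$ drops after $a$ and never increases. Then refill $a$ from its predecessor on the path, refill that node from its own predecessor, and so on back to $p_j$. These moves go from a node with $\varphi=k$ to one with $\varphi=k-1$, so they are legal too. This completes the transfer.

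Let $c$ be a node of the path in a critical ring, and let $u\to c$ be any edge. We claim that this edge is happy at some moment of the transfer. If it is unhappy at the start, its difference is $2$. Since $\varphi(c)<k$, node $c$ comes after $a$. When the travelling token reaches $c$, the difference is $1$ or $0$, as claimed.

**Counting sweeps.** The first $2m^2$ nodes $p_j$ lie in rings below $-3m$, and the first $2m^2$ nodes $b_j$ lie in rings above $3m$. The critical rings lie between $-2m$ and $2m$. By (R2), each of the first $2m^2$ transfers can thus be routed along any chosen side of any chosen critical ring.

Group these transfers into blocks of $4k$, and let each block cover both sides of all $2k$ critical rings. Every edge that is unhappy at the start of a block becomes happy during it, so the block is a sweep. Route the remaining transfers arbitrarily. The load is still unbalanced after the last block of phase $1$, and the number of blocks is
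$$
\sum_{k=1}^m\Bigl\lfloor\frac{m^2}{2k}\Bigr\rfloor\ \ge\ \sum_{k=1}^m\frac{m^2}{4k}\ \ge\ \frac{m^2\ln m}{4}.
$$

**From $Q$ to the torus.** The lattice that defines $Q$ contains $(48m,0)$ and $(0,48m)$. Hence the first two coordinates map the torus $G$ onto $Q$. Give each node of $G$ the load of its image.

Since $m\ge2$, each node of $Q$ has four distinct neighbours, so the preimage of an edge of $Q$ is a matching. We imitate a move in $Q$ by making it on all edges of that matching. Edges in directions $3,\dots,d$ have equal loads at both ends after each imitated move, and initially. Thus sweeps lift to sweeps, which proves Theorem 3. ∎

### 3.4 Divisible load

*Proof of Theorem 4.* Take a path $a,b,s_1,\dots,s_k$ with $k=(n-2)/2$, and attach a leaf $\ell_i$ to each $s_i$. Give $a$ load $4$ and $b$ load $1$. Give $(s_i,\ell_i)$ the loads $(1,0)$ for odd $i$ and $(2,3)$ for even $i$.

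At first only $\{a,b\}$ is unhappy, and averaging gives both nodes $5/2$. Then only $\{b,s_1\}$ is unhappy, and averaging gives both nodes $7/4$. We have reached the following situation with $i=1$:

> Node $s_i$ and its predecessor have load $1+\varepsilon$ with $0<\varepsilon<1$. The leaf $\ell_i$ and all later nodes have their input loads. The only unhappy edge is $\{s_i,\ell_i\}$.

Averaging gives $s_i$ and $\ell_i$ the load $(1+\varepsilon)/2$. The edge to the predecessor stays happy. If $i<k$, the only unhappy edge is now $\{s_i,s_{i+1}\}$.

Averaging it gives both nodes $2-\varepsilon'$, where $\varepsilon'=(3-\varepsilon)/4\in(0,1)$. The other two edges at $s_i$ have differences $\varepsilon'$ and $|1-3\varepsilon|/4$, so they are happy. Up to the symmetry $y\mapsto3-y$, this is the same situation at $i+1$. The process therefore averages all $n-1$ edges, one at a time. ∎

## 4 Positive results

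This section proves Theorems 5, 7, 8, and 10 and the two corollaries.

### 4.1 General graphs

**Slots.** As in [9], node $v$ has a *slot* $(v,h)$ at each *level* $h=1,\dots,L$. The slot holds a token if $h\le y(v)$ and a *hole* otherwise. Draw an *arc* from $(u,h)$ to $(v,h-1)$ whenever $\operatorname{dist}(u,v)\le1$. Write $p\succeq q$ if there is a directed path from $p$ to $q$, possibly of length zero. Thus $(u,h)\succeq(v,h')$ exactly when $h-h'\ge\operatorname{dist}(u,v)$.

A move from $u$ to $v$ exchanges the token in $p=(u,y(u))$ with the hole in $q=(v,y(v)+1)$, and $p\succ q$. So tokens only descend in this order, and holes only ascend.

**Lemma 11.** *Let $p\to q$ be an arc such that $p$ holds a token and $q$ holds a hole throughout a sweep. Then the sweep contains a move from a slot $p'\succeq p$ to a slot $q'\preceq q$.*

*Proof.* Write $p=(u,h)$ and $q=(v,h-1)$. Throughout the sweep, $y(u)\ge h$ and $y(v)\le h-2$. So $\{u,v\}$ is an edge that is never happy, and it must be used. ∎

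**Settled levels.** Call $j\in\{0,\dots,L\}$ *settled* if there are no slots $p\succeq q$ such that $p$ holds a token at a level above $j$ and $q$ holds a hole at a level at most $j$. Levels $0$ and $L$ are always settled. If all levels are settled, no move is possible and the load is balanced.

**Lemma 12.** *Once $j$ is settled, it stays settled, and no token moves from a level above $j$ to a level at most $j$.*

*Proof.* The two slots of such a move would form a forbidden pair. Suppose that a token and a hole form a forbidden pair $p\succeq q$ after some move. Before the move they occupied slots $p'\succeq p$ and $q'\preceq q$, which also form a forbidden pair. ∎

The key step is that any level between two settled levels soon becomes settled.

**Lemma 13.** *Let $i<j<k$, and suppose that $i$ and $k$ are settled. Then $j$ is settled after $2\operatorname{vol}(k-j)+2\operatorname{vol}(j-i)$ further sweeps.*

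*Proof.* Suppose that $j$ is not settled after $S$ further sweeps, and take a forbidden pair at that moment. Since $i$ and $k$ are settled, both of its slots have levels in $(i,k]$. A directed path between them contains an arc $p\to q$ from level $j+1$ to level $j$. Define
$$
U=\{p'\succeq p:\operatorname{level}(p')\le k\},\qquad D=\{q'\preceq q:\operatorname{level}(q')>i\}.
$$
These sets form an hourglass with neck $p\to q$. We have $|U|\le\operatorname{vol}(k-j)$ and $|D|\le\operatorname{vol}(j-i)$.

*Layer $r$* of $U$ consists of its slots $r$ levels above $p$. Let $U_r$ be the union of layers $r,r+1,\dots$, and let $a_r$ be the number of tokens in $U_r$. Likewise, let $D_r$ consist of the slots of $D$ at least $r$ levels below $q$, and let $b_r$ be the number of holes in $D_r$.

By Lemma 12, a move that ends in $U_r$ also starts in $U_r$, and a move that starts in $D_r$ also ends in $D_r$. Hence no $a_r$ or $b_r$ increases during the $S$ sweeps. Both $a_0$ and $b_0$ are positive at the end, so they are positive throughout. Define
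$$
A=\max\{2a_r+r:a_r>0\},\qquad B=\max\{2b_r+r:b_r>0\}.
$$
These quantities are positive and non-increasing. If $a_r>0$, then layers $0,\dots,r-1$ contain at least one slot each, so $a_r+r\le|U|$. Thus $A\le2|U|$, and similarly $B\le2|D|$. It suffices to show that every sweep decreases $A+B$, as this gives $S<2|U|+2|D|$.

Suppose that a sweep changes neither $A$ nor $B$. Let $r$ attain the maximum in $A$ at the end of the sweep. Then $a_r$ is constant during the sweep, and $r$ attains the maximum at every moment. This has two consequences at every moment.

- Layer $r$ contains a token. Otherwise $a_{r+1}=a_r$, and $r+1$ gives a larger value.
- If $r>0$, layer $r-1$ contains no token. Otherwise $a_{r-1}\ge a_r+1$, and $r-1$ gives a larger value.

A token in layer $r$ cannot move, since that would decrease $a_r$. So some fixed slot $p^*$ of layer $r$ holds a token throughout the sweep.

If $r>0$, then $p^*$ has an arc to a slot of layer $r-1$, which holds a hole throughout. Lemma 11 gives a move from a slot $p'\succeq p^*$ to a level below layer $r$. Since $k$ is settled, $p'\in U_r$, so the move decreases $a_r$. This is impossible. Hence $r=0$: slot $p$ holds a token throughout, and $a_0$ is constant.

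Apply the same argument to $B$, reversing the order, exchanging tokens with holes, and using that $i$ is settled. It shows that $q$ holds a hole throughout. Now Lemma 11, applied to $p\to q$, gives a move that decreases $a_0$, a contradiction. ∎

*Proof of Theorem 5.* We settle the levels by bisection. Let $h_t=\lceil L/2^t\rceil$. Suppose that consecutive settled levels are at most $h_{t-1}$ apart, as they are initially for $t=1$. Apply Lemma 13 to a midpoint of every gap of length at least $2$. The same sweeps serve all gaps. After $4\operatorname{vol}(h_t)$ sweeps, consecutive settled levels are at most $h_t$ apart.

After $\ell=\lceil\log_2L\rceil$ such stages, all levels are settled. The ratio $\operatorname{vol}(h)/h$ is non-decreasing, because each term $(1-\operatorname{dist}(u,v)/h)_+$ is. Also $\ell\le h_1$, so $\sum_{t=1}^\ell h_t\le L+\ell\le3h_1$. The number of sweeps is therefore at most
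$$
4\sum_{t=1}^{\ell}\operatorname{vol}(h_t)\ \le\ 4\,\frac{\operatorname{vol}(h_1)}{h_1}\sum_{t=1}^{\ell}h_t\ \le\ 12\operatorname{vol}(h_1).\qquad∎
$$

*Proof of Corollary 6.* For $\Delta=2$ we have $\operatorname{vol}(h)\le h^2$. The lower bound is Theorem 1 with $v$ an endpoint of a long path. For $\Delta\ge3$, a ball of radius $r$ has at most $3(\Delta-1)^r$ nodes. Summing over $r<h$ gives $\operatorname{vol}(h)\le6(\Delta-1)^{h-1}$. The lower bound is Theorem 2, since $\lfloor\Delta/2\rfloor\ge(\Delta-1)/2$. ∎

### 4.2 Synchronous versions

*Proof of Theorem 7(a).* Cycle through all pairs $(i,j)\in\{1,\dots,\Delta\}^2$. In step $(i,j)$, node $u$ sends one token to $v$ if port $i$ of $u$ is joined to port $j$ of $v$ and $y(u)\ge y(v)+2$. A step takes $O(1)$ communication rounds.

Each node sends at most one token and receives at most one. So the edges used form disjoint paths along which the load decreases. Performing the transfers of each path from top to bottom gives a legal run.

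One cycle is a sweep. Indeed, if $\{u,v\}$ is not used, then $y(u)-y(v)$ is at most $1$ at some moment and at least $-1$ at some moment. A move on another edge changes this difference by at most $1$, so the edge is happy at some moment. Now apply Theorem 5. ∎

*Proof of Theorem 7(b).* Let $C=\operatorname{vol}(\lceil L/2\rceil)$. The tokens that ever visit a slot $p$ at level $h$ start in distinct slots $p'\succeq p$ and end in distinct slots $q'\preceq p$. Their number is at most $\min\{\operatorname{vol}(L-h+1),\operatorname{vol}(h)\}\le C$, and each visits $p$ once. Hence each node takes part in at most $2LC$ moves.

Take a move of the last round, and trace its token and its hole back to the input. Their positions up to this move all lie on one directed path of at most $L$ slots. At the start of every round, this path has a token above a hole, so some arc of it leads from a token to a hole. That arc gives an unhappy edge, and the maximal matching covers one of its endpoints. So in every round, one of at most $L$ fixed nodes takes part in a move. There are at most $2L^2C$ rounds. ∎

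### 4.3 Comparison with the best schedule

For Theorems 8 and 10 we show that the remaining work shrinks geometrically. We use weights, so that later we can concentrate on the surroundings of one node.

Fix $1\le\rho\le1+1/L$. A *weight function* is a map $w\colon V\to(0,\infty)$ with $w(u)\le\rho\,w(v)$ for all adjacent $u,v$. For an edge $e=\{u,v\}$, let $w(e)=\max\{w(u),w(v)\}$. The *excess* of $e$ is $(|y(u)-y(v)|-1)_+$. Define
$$
\|y-z\|_w=\sum_v w(v)\,|y(v)-z(v)|,\qquad \operatorname{exc}_w(y)=\sum_e w(e)\cdot(\text{excess of }e).
$$
The *cost* of a move over $e$ is $w(e)$ times the excess of $e$ just before the move. For a move from level $h$ to level $h'$, this equals $w(e)(h-h')$.

**Lemma 14.** *For every balanced load vector $z$, every run that starts from $y$ has total cost at most $3L\|y-z\|_w$.*

*Proof.* A token in $(v,h)$ is a *surplus* if $h>z(v)$, and we give it the value $w(v)\,h\rho^h$. A hole in $(v,h)$ is a *deficit* if $h\le z(v)$, and we give it the value $w(v)\,\bar h\rho^{\bar h}$, where $\bar h=L+1-h$. As $\rho^L<3$, the initial total value is at most $3L\|y-z\|_w$.

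We show that a move from $(u,h)$ to $(v,h')$ over $e$ lowers the total value by at least its cost. If $h>z(u)$, the move removes a surplus at $(u,h)$, and at worst creates one at $(v,h')$. Since $h'\le h-1$, we have $w(v)\rho^{h'}\le w(u)\rho^h$. The decrease is at least
$$
w(u)\rho^h(h-h')\ \ge\ w(e)(h-h').
$$
If $h\le z(u)$, then $h'\le z(u)-1\le z(v)$ because $z$ is balanced. The move removes a deficit at $(v,h')$ and creates one at $(u,h)$. The same calculation applies, with $u,v$ exchanged and $\bar h',\bar h$ in place of $h,h'$. ∎

Say that $w$ has *repair constant* $\kappa$ if for every load vector $y$ there is a balanced load vector $z$ with $\|y-z\|_w\le\kappa\operatorname{exc}_w(y)$.

**Lemma 15.** *Suppose that for every node $o$ there is a weight function with $w(o)=1$, total node weight at most $W$, and repair constant $\kappa$. Then $T(G,L)\le\lceil9\Delta L\kappa\ln(3L^2W)\rceil$.*

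*Proof.* First consider one sweep that starts from $y$, and any weight function. Let $c(e)$ be the total cost of the moves of the sweep over $e$.

Suppose that $e$ starts with excess $k$, and that $j$ moves are made on adjacent edges before $e$ is first used or first happy. At that moment its excess is at least $k-j$. Each of the $j$ moves costs at least $w(e)/\rho$. Therefore
$$
k\,w(e)\ \le\ c(e)+\rho\sum_{e'\text{ adjacent to }e}c(e').
$$
Sum over $e$ and use $1+2(\Delta-1)\rho\le3\Delta$. The sweep costs at least $\operatorname{exc}_w(y)/(3\Delta)$.

Now suppose that an edge at $o$ is unhappy after $T$ sweeps. Append a move over this edge, and use the weight function for $o$. Let $y_t$ be the load after $t$ sweeps, and let $R_t$ be the cost of all later moves. Then $R_T\ge1$.

Lemma 14 with $z=0$ gives $R_0\le3L^2W$. With the repair constant, it gives $R_t\le3L\kappa\operatorname{exc}_w(y_t)$. Hence for $t<T$,
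$$
R_t-R_{t+1}\ \ge\ \frac{\operatorname{exc}_w(y_t)}{3\Delta}\ \ge\ \frac{R_t}{9\Delta L\kappa}.
$$
It follows that $T<9\Delta L\kappa\ln(3L^2W)$. ∎

*Proof of Theorem 10.* We show that $w\equiv1$ has repair constant $2\,\mathrm{OPT}(G,L)$. The theorem then follows from Lemma 15 with $W=n$.

Let $X$ be the set of slots that hold tokens in $y$. Let $z$ be the result of an optimal match-and-balance schedule for $y$. In $z$, exactly $\|y-z\|_1/2$ tokens lie outside $X$.

A move from $u$ to $v$ that takes a token out of $X$ starts at a level $h$ with $y(v)+2\le h\le y(u)$. The number of such levels is at most the excess of $\{u,v\}$ in the initial vector $y$. Within one round, the moves over an edge start at distinct levels. So at most $\operatorname{exc}_w(y)$ tokens leave $X$ per round, and $\|y-z\|_1\le2\,\mathrm{OPT}(G,L)\operatorname{exc}_w(y)$. ∎

### 4.4 Tori and abelian Cayley graphs

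Let $V$ be a finite abelian group with a generating set $S=-S$, where $0\notin S$ and $|S|=\Delta$. Node $v$ is adjacent to $v+s$ for each $s\in S$. We bound the repair constant with the pushes of [9].

Let $X$ be an arbitrary set of slots, viewed as the positions of the tokens. For $t\in S\cup\{0\}$, a *$t$-defect* is a slot $(v,h)\in X$ with $h\ge2$ and $(v+t,h-1)\notin X$.

For $s\in S$, the *$s$-diagonals* $\{(v-hs,h):1\le h\le L\}$, for $v\in V$, partition the slots. An *$s$-push* moves the tokens of every $s$-diagonal to its lowest slots. It removes all $s$-defects, and it changes only those diagonals that contained one.

**Lemma 16.** *An $s$-push does not increase the number of $t$-defects in any $s$-diagonal.*

*Proof.* Let $A$ be an $s$-diagonal. As the group is abelian, $(v,h)\mapsto(v+t,h-1)$ maps the slots of $A$ above level $1$ injectively into a single $s$-diagonal $B$.

Let $A$ and $B$ hold $a$ and $b$ tokens. At least $a-1$ tokens of $A$ are above level $1$, and at most $b$ of them are mapped to tokens. So $A$ has at least $(a-1-b)_+$ $t$-defects before the push. After the push it has exactly that many. ∎

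**Lemma 17.** *For $\rho=1+1/(\Delta L)$, every weight function has repair constant $3L$.*

*Proof.* Give slot $(v,h)$ the weight $w(v)$. Start from the token positions of $y$, and let $N_s$ be the initial total weight of the $s$-defects. There are no $0$-defects. Node $v$ has $(y(v)-y(v+s)-1)_+$ $s$-defects, so $\sum_{s\in S}N_s\le\operatorname{exc}_w(y)$.

Perform one $s$-push for each $s\in S$, in any order. By Lemma 16, the result has no defects of any kind. The absence of $0$-defects means that the tokens form the piles of a load vector $z$. The absence of the other defects means that $z$ is balanced.

Weights within a diagonal differ by a factor of at most $\rho^L$. By Lemma 16, each push thus multiplies the weight of the $s$-defects by at most $\rho^L$. Just before the $s$-push, this weight is at most $\rho^{(\Delta-1)L}N_s$. The slots changed by the $s$-push lie in diagonals with an $s$-defect, so their total weight is at most
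$$
L\rho^L\cdot\rho^{(\Delta-1)L}N_s\ \le\ 3LN_s .
$$
Summing over $s$ gives $\|y-z\|_w\le3L\operatorname{exc}_w(y)$. ∎

*Proof of Theorem 8.* Given $o$, let $w(v)=\rho^{-\operatorname{dist}(o,v)}$ with $\rho=1+1/(\Delta L)$. Each node can be written as $v=o+\sum_{s\in S}n_ss$ with $n_s\ge0$ and $\sum_sn_s=\operatorname{dist}(o,v)$. Hence
$$
\sum_vw(v)\ \le\ \Bigl(\sum_{k\ge0}\rho^{-k}\Bigr)^{\Delta}=(1+\Delta L)^\Delta .
$$
Lemmas 15 and 17 now give
$$
T(G,L)\le\bigl\lceil27\Delta L^2\ln\bigl(3L^2(1+\Delta L)^\Delta\bigr)\bigr\rceil=O\bigl(\Delta^2L^2\log(\Delta L)\bigr).\qquad∎
$$

*Proof of Corollary 9.* For $d\ge2$, combine Theorems 3 and 8. For cycles, the upper bound is Theorem 5. A cycle can be swept with three matchings, so the lower bound follows from the $\Omega(L^2)$ bound for match-and-balance algorithms in cycles [9, Theorem 2]. ∎

## 5 Conclusions

With indivisible tokens, the greedy rule finds a locally optimal load balancing in a number of sweeps that depends only on $L$ and $\Delta$, whatever the order of the moves. We obtained:

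- an upper bound by the volume of a cone of height $\lceil L/2\rceil$, which gives the worst case for every $\Delta\ge2$ up to an absolute constant;
- a worst case of $\Theta(L^2\log L)$ sweeps for tori of every fixed dimension $d\ge2$.

Three questions remain open. The slow runs of Theorem 3 are chosen adversarially and may use an edge many times in one sweep, and we do not know whether a periodic edge colouring of a torus also pays the factor $\log L$. For maximal matchings we have only the bound of Theorem 7(b), which exceeds the cone volume by a factor of order $L^2$. Finally, we do not know whether the factor $\log n$ in Theorem 10 can be replaced by a polynomial in $L$ and $\Delta$.

## References

1. C. P. J. Adolphs and P. Berenbrink. Distributed selfish load balancing with weights and speeds. PODC 2012. arXiv:1109.6925.
2. P. Awasthi, M. Jha, M. Molinaro, and S. Raskhodnikova. Testing Lipschitz functions on hypergrid domains. *Algorithmica* 74, 2016.
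3. P. Berenbrink, R. Elsässer, T. Friedetzky, H. Hosseinpour, D. Kaaser, P. Kling, and T. Sauerwald. (Almost) perfect discrete iterative load balancing. arXiv:2510.15473, 2025.
4. P. Berenbrink, M. Hoefer, and T. Sauerwald. Distributed selfish load balancing on networks. SODA 2011.
5. S. Brandt, B. Keller, J. Rybicki, J. Suomela, and J. Uitto. Efficient load-balancing through distributed token dropping. SPAA 2021. arXiv:2005.07761.
6. Y. Dodis, O. Goldreich, E. Lehman, S. Raskhodnikova, D. Ron, and A. Samorodnitsky. Improved testing algorithms for monotonicity. RANDOM 1999.
7. Y. Dinitz, S. Dolev, and M. Kumar. Local deal-agreement based monotonic distributed algorithms for load balancing in general graphs. arXiv:2010.02486, 2020.
8. Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. *Annals of Operations Research* 46, 1993.
9. L. Feuilloley, J. Hirvonen, and J. Suomela. Locally optimal load balancing. DISC 2015. arXiv:1502.04511.
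10. D. Gale and R. M. Karp. A phenomenon in the theory of sorting. *Journal of Computer and System Sciences* 6, 1972.
11. B. Ghosh, F. T. Leighton, B. M. Maggs, S. Muthukrishnan, C. G. Plaxton, R. Rajaraman, A. W. Richa, R. E. Tarjan, and D. Zuckerman. Tight analyses of two local load balancing algorithms. *SIAM Journal on Computing* 29, 1999.
12. O. Goldreich, S. Goldwasser, E. Lehman, D. Ron, and A. Samorodnitsky. Testing monotonicity. *Combinatorica* 20, 2000.
13. M. Jha and S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM Journal on Computing* 42, 2013.
14. D. Peleg. *Distributed Computing: A Locality-Sensitive Approach.* SIAM, 2000.
15. Y. Rabani, A. Sinclair, and R. Wanka. Local divergence of Markov chains and the analysis of iterative load-balancing schemes. FOCS 1998.
16. T. Sauerwald and H. Sun. Tight bounds for randomized load balancing on arbitrary network topologies. FOCS 2012. arXiv:1201.2715.
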